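\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\textit{Proof}: }{\hfill$\blacksquare$\par}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\MF}{\mathcal{M_F}}
\newcommand{\MB}{\mathcal{M_B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\pre}[1]{{}^{\bullet}#1}

\begin{document}

\title{Verification of Nonblockingness in Bounded and Unbounded Petri Nets With Finite Basis Reachability Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, Ma, Li and Giua proved that a bounded Petri net is nonblocking exactly when its minimax basis reachability graph is unobstructed and all its dead markings are final. This paper replaces boundedness by the weaker hypothesis that the ordinary \textit{basis reachability graph} (BRG) is finite. For any acyclic implicit sub-net and any semilinear set of final markings, we extend the BRG to a \textit{probe-BRG} and prove that it is finite whenever the BRG is. Nonblockingness is then equivalent to a condition on its terminal strongly connected components and their arc labels, with no separate deadlock test. For bounded nets, the probe-BRG can be built from markings that the minimax method also computes, and on one family of nets it is exponentially smaller than the minimax graph. Finally, when a finite BRG is given with the net, nonblockingness is PSPACE-complete. The upper bound covers unbounded nets, and the lower bound holds for BRGs with one node.
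\end{abstract}

\section{Introduction}

A discrete event system is \textit{nonblocking} if a final state can be reached from each of its reachable states. The property is a basic requirement in supervisory control \cite{RW}. For a bounded Petri net it can be read off the reachability graph, but that graph is often very large. For a net that receives jobs through unlimited buffers it is infinite.

The \textit{basis reachability graph} (BRG) \cite{CGS,MTLG} is a compressed description of the reachability set. The transitions of an acyclic sub-net are declared \textit{implicit}, and they are fired only as far as is needed to enable the remaining, \textit{explicit}, ones. The BRG of an unbounded net may be finite, and the reachability analysis of \cite{MTLG} extends to unbounded nets. A coverability version of the BRG is applied to diagnosability in \cite{LGS}.

Nonblockingness needs more than reachability information: a net can be blocking although all nodes of its BRG are nonblocking \cite{GuCDC}. Gu, Ma, Li and Giua \cite{Minimax} therefore introduced the \textit{minimax-BRG}, which is closed under maximal as well as minimal explanations of explicit transitions. Their main result \cite[Theorem 2]{Minimax} states that a \emph{bounded} net, with final markings given by a linear inequality, is nonblocking if and only if its minimax-BRG is unobstructed and its dead markings are final. They left necessary and sufficient conditions for unbounded nets to future work. In \cite{CI} the same authors showed that the ordinary BRG of a bounded net suffices if no implicit transition is in a structural conflict or increases the left side of that inequality. Such a BRG is called a \textit{conflict-increase BRG} (CI-BRG). Liveness of bounded nets is treated with BRGs in \cite{Live}.

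In Petri net theory, nonblockingness is known as the \textit{home-space} property. Jan\v{c}ar and Leroux \cite{JL} proved that it is decidable, and Ackermann-complete, for arbitrary nets and semilinear final sets. Their procedure relies on a general reachability algorithm. To our knowledge, no BRG criterion for nonblockingness has been given for unbounded nets, and no better complexity bound was known for those with a finite BRG.

This paper supplies both. The implicit sub-net is any acyclic sub-net, and the final set is any semilinear set. There are three contributions.
\begin{itemize}
\item[$-$] We attach finitely many \textit{probes} to each basis marking and characterize nonblockingness by firing sequences that start at probes (Theorem~\ref{th:general}). This holds for every net, but it is not by itself a finite test.
\item[$-$] We prove that the \textit{probe-BRG}, generated from the basis markings and probes by minimal explanations alone, is finite whenever the BRG is. In that case the net, bounded or not, is nonblocking if and only if the probe-BRG is unobstructed, in a sense that takes arc labels into account (Theorem~\ref{th:main}). The criteria of \cite{Minimax} and \cite{CI} are recovered from particular choices of probes.
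\item[$-$] When a finite BRG, or just a bound on its markings, is part of the input, we show that nonblockingness is PSPACE-complete. Hardness holds already for one basis marking (Theorem~\ref{th:pspace}).
\end{itemize}

Section II fixes the notation, and Section III shows what the minimax criterion misses in unbounded nets. Section IV constructs the probe-BRG, and Section V proves the three theorems. Section VI works out two examples. Section VII relates the results to the earlier criteria, and Section VIII concludes.

\section{Preliminaries}

\subsection{Petri Nets and Final Markings}

Let $N=(P,T,Pre,Post)$ be a Petri net \cite{Murata} with $m$ places and incidence matrix $C=Post-Pre$. We assume that every transition has at least one arc, and $W\geq1$ denotes the largest arc weight. The input and output sets of a node $a$ are $\pre{a}$ and $a^\bullet$. We specify a transition as $t:Pre(\cdot,t)\to Post(\cdot,t)$, writing vectors as sums of places. Vectors are compared entrywise, and $\wedge$ and $\vee$ denote the entrywise minimum and maximum.

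We write $M[\sigma\rangle M'$ if the sequence $\sigma\in T^*$ is enabled at the marking $M\in\Nat^m$ and leads to $M'$. Firing is \emph{monotone}: $M[\sigma\rangle M'$ implies $(M+d)[\sigma\rangle(M'+d)$ for $d\in\Nat^m$. The firing vector of $\sigma$ is $\varphi(\sigma)$, and $R(N,M)$ is the set of markings reachable from $M$. A marking is \emph{dead} if it enables no transition.

\begin{definition}
A \emph{plant} is a triple $G=(N,M_0,\MF)$ with initial marking $M_0$ and set of final markings $\MF\subseteq\Nat^m$. It is \emph{bounded} if $R(N,M_0)$ is finite. A marking $M$ is \emph{nonblocking} if $R(N,M)\cap\MF\neq\emptyset$, and $G$ is \emph{nonblocking} if all markings in $R(N,M_0)$ are.\hfill$\square$
\end{definition}

Throughout, $\MF=\cF_1\cup\dots\cup\cF_J$, where
\[
\cF_j=\{M\in\Nat^m\mid(\exists v\in\Nat^{q_j})\ A_jM+B_jv\leq c_j\}
\]
for integer matrices $A_j,B_j$ and an integer vector $c_j$. Every semilinear set has this form. The setting of \cite{Minimax} is that of one \textit{generalized mutual exclusion constraint} (GMEC) $w^TM\leq k$. The set of \emph{directions} of $\cF_j$ is
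\[
\cD_j=\{d\in\Nat^m\mid(\exists v\in\Nat^{q_j})\ A_jd+B_jv\leq\zero\}.
\]
It contains $\zero$, is closed under addition, and satisfies $\cF_j+\cD_j\subseteq\cF_j$.

We use Dickson's lemma in the following form: every infinite sequence of vectors in $\Nat^q$ has an infinite nondecreasing subsequence.

\begin{lemma}\label{le:dickson}
Every infinite sequence $M_1,M_2,\ldots$ of final markings has an infinite subsequence that lies in a single $\cF_j$ and in which $M_k-M_i\in\cD_j$ whenever $i<k$.
\end{lemma}
\begin{pf}
Infinitely many terms lie in one $\cF_j$. For each of them choose $v_i\in\Nat^{q_j}$ with $s_i=c_j-A_jM_i-B_jv_i\geq\zero$. Pass to a subsequence on which $(M_i,v_i,s_i)$ is nondecreasing. Then $A_j(M_k-M_i)+B_j(v_k-v_i)=s_i-s_k\leq\zero$ for $i<k$.
\end{pf}

\subsection{Basis Reachability Graph}

A \emph{basis partition} \cite{MTLG} splits $T$ into explicit transitions $T_E$ and implicit transitions $T_I$ so that the sub-net induced by $T_I$ has no directed cycle, and in particular no self-loop. Every plant below comes with a basis partition. Let $n_I=|T_I|$, and let $C_I$ and $\varphi_I(\sigma)$ be the restrictions of $C$ and $\varphi(\sigma)$ to $T_I$. We order $T_I$ so that $u$ precedes $u'$ whenever $u^\bullet\cap\pre{u'}\neq\emptyset$. For a marking $M$ and $t\in T_E$, put
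\begin{align*}
Y(M)&=\{y\in\Nat^{n_I}\mid M+C_Iy\geq\zero\},\\
Y(M,t)&=\{y\in\Nat^{n_I}\mid M+C_Iy\geq Pre(\cdot,t)\}.
\end{align*}

\begin{proposition}[\cite{Murata}]\label{pr:acyclic}
A vector $y\in\Nat^{n_I}$ is the firing vector of some sequence in $T_I^*$ enabled at $M$ if and only if $y\in Y(M)$.\hfill$\square$
\end{proposition}

Thus $R_I(M)=\{M+C_Iy\mid y\in Y(M)\}$, the \emph{implicit reach} of $M$, is the set of markings reachable from $M$ by implicit transitions. The elements of $Y(M,t)$ are the \emph{explanation vectors} of $t$ at $M$. The minimal ones form the finite set $Y_{\min}(M,t)$, and the maximal ones form $Y_{\max}(M,t)$.

\begin{definition}
For any marking $M$, any $t\in T_E$ and any $e\in Y_{\min}(M,t)$, there is a \emph{basis arc} with label $(t,e)$ from $M$ to $M+C_Ie+C(\cdot,t)$. The set $\MB$ of \emph{basis markings} consists of the markings accessible from $M_0$ along basis arcs. The \emph{BRG} is the graph of the basis arcs on $\MB$.\hfill$\square$
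\end{definition}

By Proposition~\ref{pr:acyclic}, every path of basis arcs is realized by a firing sequence. The converse is the fundamental property of BRGs \cite{CGS,MTLG}. We include the proof because we need to keep track of firing vectors.

\begin{proposition}\label{pr:normal}
For every finite or infinite firing sequence enabled at $M$, there is a path of basis arcs from $M$, with one arc for each explicit firing, that has the following property. Let $\sigma$ be a prefix with $k$ explicit firings, and let $M[\sigma\rangle M'$. Let the first $k$ arcs carry the vectors $e_1,\ldots,e_k$ and end at $M_b$. Then
\[
y:=\varphi_I(\sigma)-\textstyle\sum_{i=1}^ke_i\geq\zero,\qquad M'=M_b+C_Iy.
\]
In particular, $R(N,M_0)=\bigcup_{M_b\in\MB}R_I(M_b)$.
\end{proposition}
\begin{pf}
Start with $(M_b,y)=(M,\zero)$. An implicit firing adds one to an entry of $y$. If $t\in T_E$ fires, then $y\in Y(M_b,t)$, so some $e\in Y_{\min}(M_b,t)$ satisfies $e\leq y$. Follow the arc $(t,e)$ and replace $y$ by $y-e$.
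\end{pf}

We call $(M_b,y)$ the \emph{decomposition} of the prefix $\sigma$.

\section{Minimax-BRGs and Unbounded Plants}

The minimax-BRG \cite{Minimax} is defined like the BRG, with $Y_{\min}\cup Y_{\max}$ in place of $Y_{\min}$. It is unobstructed, in the sense of \cite{Minimax}, if every node has a path to a node whose implicit reach meets $\MF$. The criterion of \cite{Minimax} does not extend to unbounded plants, even when this graph is finite.

\begin{example}\label{ex:alpha}
Take one place $p$, an implicit transition $u:\zero\to p$, and an explicit transition $t:\alpha p\to p$, where $\alpha\in\{1,2\}$. Let $M_0=0$ and $\MF=\{0,1\}$. The BRG is
\[
0\xrightarrow{(t,\alpha)}1,\qquad 1\xrightarrow{(t,\alpha-1)}1.
\]
No explanation vector is maximal, so this is also the minimax-BRG. Both nodes are final, no marking is dead, and the reachability set is $\Nat$. For $\alpha=2$ the plant is nonblocking. For $\alpha=1$ the marking $2$ is blocking.\hfill$\square$
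\end{example}

The two graphs differ only in their labels. For $\alpha=2$ the label of the loop contains $u$, so each turn of the loop can make up for a firing of $u$ that happened too early. The criterion of Section V is built on this observation. We must also handle implicit transitions that take tokens away from other transitions, and we must do so with a finite graph.

\section{Probe Markings and Probe-BRGs}

\subsection{Probe Markings}

Define $h\in\Nat^{n_I}$, from the last implicit transition to the first, by
\begin{equation}\label{eq:h}
h(u)=1+\sum_{p\in u^\bullet}\ \sum_{u'\in T_I}Pre(p,u')\,h(u').
\end{equation}
Only transitions $u'$ after $u$ contribute to the sum. Induction on partial sums gives $\|h\|_1\leq(1+mW)^{n_I}$. The next lemma controls the effect of truncating an implicit firing vector at a multiple of $h$.

\begin{lemma}\label{le:trunc}
For all $y\in\Nat^{n_I}$, $\kappa\in\Nat$ and $p\in P$,
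\[
\bigl(C_I(y\wedge\kappa h)\bigr)(p)\geq\min\{(C_Iy)(p),\kappa\}.
\]
Consequently, every $e\in Y_{\min}(M,t)$ satisfies $e\leq Wh$.
\end{lemma}
\begin{pf}
Suppose that $y(u)\leq\kappa h(u)$ for every implicit $u\in\pre{p}$. Then truncation leaves the number of tokens put into $p$ unchanged, and it does not increase the number removed. Otherwise, some $u\in\pre{p}$ has the entry $\kappa h(u)$ in $y\wedge\kappa h$. At least $\kappa h(u)$ tokens are then put into $p$, and at most $\kappa\sum_{u'}Pre(p,u')h(u')$ are removed. By \eqref{eq:h} the difference is at least $\kappa$.

For $e\in Y_{\min}(M,t)$, the inequality with $\kappa=W$ gives $e\wedge Wh\in Y(M,t)$. Minimality yields $e=e\wedge Wh$.
\end{pf}

\begin{definition}
The set $T_R$ of \emph{repetitive} transitions is the smallest subset of $T_I$ that contains every $u\in T_I$ all of whose input places are output places of transitions in $T_R$. The set of output places of transitions in $T_R$ is $P_R$. The vector $z^*$ equals $h$ on $T_R$ and is zero on $T_I\setminus T_R$.\hfill$\square$
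\end{definition}

Repetitive transitions have arcs only to and from $P_R$. The set $T_R$ is empty exactly when every implicit transition has an input place. In particular, it is empty for bounded plants.

\begin{lemma}\label{le:rep}
(a) The vector $C_Iz^*$ is at least $1$ on $P_R$ and is zero elsewhere.

(b) Every $y\in Y(M)$ satisfies
\[
\sum_{u\in T_I\setminus T_R}y(u)\leq(1+W)^{n_I}\|M\|_\infty.
\]
In particular, the vectors in $Y(\zero)$ vanish outside $T_R$.
\end{lemma}
\begin{pf}
(a) Each $p\in P_R$ has an input transition $u\in T_R$. By \eqref{eq:h}, $h(u)$ exceeds the number of tokens that $z^*$ removes from $p$.

(b) Each $u\in T_I\setminus T_R$ has an input place $p\notin P_R$. The implicit input transitions of $p$ lie outside $T_R$ and precede $u$. Hence $y(u)\leq\|M\|_\infty+W\sum y(u')$, where the sum is over the $u'\in T_I\setminus T_R$ that precede $u$. Induction on partial sums gives the bound.
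\end{pf}

\begin{definition}
An implicit transition $u$ is \emph{neutral} if $p^\bullet=\{u\}$ for all $p\in\pre{u}$, and firing $u$ at a final marking always gives a final marking. Fix any set $T_N$ of neutral transitions, possibly empty. The transitions in $T_C=T_I\setminus(T_R\cup T_N)$ are \emph{critical}.\hfill$\square$
\end{definition}

Neutrality is modelled on the condition that \cite{CI} imposes on all implicit transitions. Here it serves only to reduce the number of probes.

\begin{definition}\label{de:probe}
A \emph{probe set} of $M_b\in\MB$ is a finite set $\Pi(M_b)\subseteq Y(M_b)$ with the following property: for every $y'\in Y(M_b)$ there is $y\in\Pi(M_b)$ such that $y'(u)\leq y(u)$ for all $u\in T_C$. The markings $M_b+C_Iy$ with $y\in\Pi(M_b)$ are called \emph{probes}.\hfill$\square$
\end{definition}

Probe sets always exist. Let $\Pi^*(M_b)$ consist of the vectors
\begin{equation}\label{eq:canonical}
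y^\flat+W\|y^\flat\|_1\,z^*,
\end{equation}
where $y^\flat\in\Nat^{n_I}$ vanishes on $T_R$ and $M_b+C_Iy^\flat$ is nonnegative outside $P_R$. These vectors lie in $Y(M_b)$ by Lemma~\ref{le:rep}(a), and there are finitely many by Lemma~\ref{le:rep}(b). Setting the $T_R$-entries of any $y'\in Y(M_b)$ to zero gives an admissible $y^\flat$, so $\Pi^*(M_b)$ is a probe set. It remains one if only the maximal $y^\flat$ are kept. If $T_C=\emptyset$, then $\{\zero\}$ is a probe set.

From now on, an arbitrary probe set is fixed for each basis marking.

\subsection{Probe Basis Reachability Graph}

\begin{definition}
The nodes of the \emph{probe-BRG} are the markings accessible along basis arcs from $M_0$ or from a probe. Its arcs are the basis arcs that leave these nodes.\hfill$\square$
\end{definition}

All nodes are reachable markings. Probes are attached to the basis markings only, and not to the nodes found later.

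Finiteness is not obvious. At a probe, tokens may be missing that were present at the basis marking. Explicit transitions may then need new minimal explanations, whose by-products could accumulate. The following proposition rules this out.

\begin{proposition}\label{pr:finite}
For every $\kappa\in\Nat$, the set
\[
\mathcal{S}_\kappa=\{M_b+C_Iy\mid M_b\in\MB,\ y\in Y(M_b),\ y\leq\kappa h\}
\]
is closed under basis arcs. Hence the probe-BRG is finite if and only if the BRG is finite.
\end{proposition}
\begin{pf}
Let $M=M_b+C_Iy\in\mathcal{S}_\kappa$ with $y\leq\kappa h$, and consider a basis arc $(t,x)$ from $M$ to $M'$. Since $y+x\in Y(M_b,t)$, there is $e\in Y_{\min}(M_b,t)$ with $e\leq y+x$. Let $M_b'\in\MB$ be the end of the arc $(t,e)$ from $M_b$, and put $y'=y+x-e$. Then $M'=M_b'+C_Iy'$. We show that $y'$ equals $y''=y'\wedge\kappa h$.

Both $M'$ and $M_b'$ result from a firing of $t$, so both are at least $Post(\cdot,t)$. Lemma~\ref{le:trunc} gives $C_Iy''\geq(C_Iy')\wedge\zero$, and therefore
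\begin{equation}\label{eq:post}
M_b'+C_Iy''\geq M'\wedge M_b'\geq Post(\cdot,t).
\end{equation}
Put $x''=y''+e-y$, so that $x''\leq x$. Each entry $x''(u)$ equals either $x(u)$ or $\kappa h(u)+e(u)-y(u)$. Since $y\leq\kappa h$, we get $x''\geq\zero$. By \eqref{eq:post},
\[
M+C_Ix''=M_b'+C_Iy''-C(\cdot,t)\geq Pre(\cdot,t).
\]
Thus $x''\in Y(M,t)$. Minimality of $x$ forces $x''=x$. Hence $y'=y''\leq\kappa h$ and $M'\in\mathcal{S}_\kappa$.

Suppose that $\MB$ is finite, and let $\kappa$ bound all entries of the vectors in the probe sets. All entries of $h$ are positive, so the finite set $\mathcal{S}_\kappa$ contains $M_0$ and all probes. It therefore contains all nodes of the probe-BRG. Conversely, the BRG is a subgraph of the probe-BRG.
\end{pf}

\begin{remark}\label{re:class}
Here is a simple class of plants with a finite BRG. Suppose that the places outside $P_R$ are bounded, that only repetitive transitions put tokens into $P_R$, and that each of these has at most one output place. This describes a bounded system supplied through unlimited buffers by arrivals, routing and assembly.

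To see finiteness, consider a basis arc $(t,e)$ from $M$ to $M'$ and a place $p\in P_R$. If $e$ vanishes on $\pre{p}$, then $M'(p)\leq M(p)$. Otherwise $e(u)>0$ for some $u\in\pre{p}$. Lowering $e(u)$ by one must destroy the explanation, and it can do so only at $p$. Hence $M'(p)<W$. All basis markings thus have at most $\max\{M_0(p),W\}$ tokens in $p$.\hfill$\square$
\end{remark}

\section{Verifying Nonblockingness Using Probe-BRGs}

\subsection{Unobstructiveness of Probe-BRGs}

A node $M$ is \emph{$j$-coreachable} if $R_I(M)\cap\cF_j\neq\emptyset$. This is the i-coreachability of \cite{Minimax}, applied to one part of the final set. It holds exactly when the constraints
\begin{equation}\label{eq:ilp}
M+C_Iy\geq\zero,\qquad A_j(M+C_Iy)+B_jv\leq c_j
\end{equation}
have a solution $(y,v)$ in nonnegative integers.

\begin{definition}\label{de:obl}
The set $O_j$ of \emph{obligations} of $\cF_j$ consists of the $u\in T_R$ such that $z(u)=0$ for every $z\in\Nat^{n_I}$ with $C_Iz\in\cD_j$.\hfill$\square$
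\end{definition}

By scaling, a transition $u\in T_R$ lies outside $O_j$ exactly when the system
\[
C_Iz\geq\zero,\qquad A_jC_Iz+B_jv\leq\zero,\qquad z(u)\geq1
\]
has a nonnegative rational solution. So $O_j$ is computable in polynomial time. Adding one integer solution for each $u\in T_R\setminus O_j$, we obtain $r_j\in\Nat^{n_I}$ with
\begin{equation}\label{eq:ray}
C_Ir_j\in\cD_j,\qquad r_j(u)>0\ \text{ for all }u\in T_R\setminus O_j.
\end{equation}
Since $C_Ir_j\geq\zero$, some implicit sequence $\rho_j$ with firing vector $r_j$ is enabled at $\zero$, and hence at every marking.

A \emph{terminal component} of a graph is a strongly connected component that no arc leaves. It may be a single node without outgoing arcs.

\begin{definition}\label{de:unob}
A finite probe-BRG is \emph{unobstructed} if for every terminal component $\cK$ there is an index $j$ such that
\begin{itemize}
\item[(i)] some node of $\cK$ is $j$-coreachable, and
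\item[(ii)] for every $u\in O_j$, some arc of $\cK$ has a label $(t,e)$ with $e(u)>0$.\hfill$\square$
\end{itemize}
\end{definition}

For bounded plants (ii) is void, and the definition becomes that of \cite{Minimax}, applied to the probe-BRG.

\subsection{Characterizing Nonblockingness of Arbitrary Plants}

In this subsection the BRG may be infinite. The first lemma reduces the problem to the probes and to what repetitive transitions can add to them. Its proof begins with the exchange argument familiar from partial-order reduction \cite{Valmari}.

\begin{lemma}\label{le:probe}
If $M+C_Iz$ is nonblocking for every probe $M$ and every $z\in Y(\zero)$, then $G$ is nonblocking.
\end{lemma}
\begin{pf}
We first show that firing a neutral transition $u$ preserves nonblockingness. Let $M_1[u\rangle M_2$ and $M_1[\sigma\rangle M_f\in\MF$. No other transition takes tokens from $\pre{u}$. So a sequence without $u$ that is enabled at $M_1$ leaves $u$ enabled, and it is also enabled at $M_2$. If $u$ occurs in $\sigma$, deleting its first occurrence gives a sequence from $M_2$ to $M_f$. If not, $u$ is enabled at $M_f$, and $\sigma$ leads from $M_2$ to the final marking $M_f+C(\cdot,u)$.

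Now let $M'$ be reachable. By Proposition~\ref{pr:normal}, $M'=M_b+C_Iy'$ with $M_b\in\MB$ and $y'\in Y(M_b)$. Choose $y\in\Pi(M_b)$ as in Definition~\ref{de:probe}. Put $M=M_b+C_Iy$ and $x=y\vee y'$. Then $x$ agrees with $y$ on $T_C$.

Consider a place $p\notin P_R$. It has no repetitive output transition. Hence either all its implicit output transitions are critical, or it has a single output transition, which is neutral. In both cases $x$ removes from $p$ exactly as many tokens as one of $y$ and $y'$ does. It puts at least as many tokens into $p$ as each of them. Thus $M_b+C_Ix$ is nonnegative outside $P_R$.

Write $x-y=z_0+g$, where $z_0\geq\zero$ is supported on $T_R$ and $g\geq\zero$ on $T_N\setminus T_R$. By Lemma~\ref{le:rep}(a), for a large $\lambda\in\Nat$ the vector $z=z_0+\lambda z^*$ lies in $Y(\zero)$ and
\[
M'':=M_b+C_I(x+\lambda z^*)=(M+C_Iz)+C_Ig\geq\zero.
\]
By Proposition~\ref{pr:acyclic}, $M''$ is reached from the nonblocking marking $M+C_Iz$ by neutral transitions. So $M''$ is nonblocking. Moreover, $M''=M'+C_I(x-y'+\lambda z^*)$ is reachable from $M'$, again by Proposition~\ref{pr:acyclic}. Hence $M'$ is nonblocking.
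\end{pf}

The next lemma shows that early firings can be compensated by omitting later ones, provided that the omissions are made in reverse order.

\begin{lemma}\label{le:cancel}
Let $\zero[u_1\cdots u_\ell\rangle d$ and $M[\sigma\rangle M'$. If $\sigma$ contains $u_\ell\cdots u_1$ as a scattered subsequence, then $M'\in R(N,M+d)$.
\end{lemma}
\begin{pf}
Write $\sigma=\sigma_\ell u_\ell\sigma_{\ell-1}\cdots\sigma_1u_1\sigma_0$, and let $L_i[\sigma_i\rangle L_i'$ be the corresponding parts of the run. Thus $L_\ell=M$, $L_0'=M'$ and $L_i'[u_i\rangle L_{i-1}$. Let $d_i\geq\zero$ be the marking reached from $\zero$ by $u_1\cdots u_i$. By monotonicity, $(L_i+d_i)[\sigma_i\rangle(L_i'+d_i)$. For $i\geq1$,
\[
L_i'+d_i=L_i'+C(\cdot,u_i)+d_{i-1}=L_{i-1}+d_{i-1}.
\]
Therefore $(M+d)[\sigma_\ell\cdots\sigma_0\rangle M'$.
\end{pf}

Call a sequence \emph{complete} if it contains every repetitive transition. Call it \emph{$\ell$-complete} if it has $\ell$ non-overlapping factors that are complete. If $T_R=\emptyset$, every sequence has both properties.

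\begin{lemma}\label{le:run}
If $G$ is nonblocking and $M$ is reachable, there is an infinite chain $M[\sigma_1\rangle M_1[\sigma_2\rangle M_2\cdots$ in which every $M_i$ is final and every $\sigma_i$ is complete.
\end{lemma}
\begin{pf}
By Lemma~\ref{le:rep}(a) and Proposition~\ref{pr:acyclic}, every marking enables an implicit sequence with firing vector $z^*$. Such a sequence is complete. Fire it, continue to a final marking, and repeat.
\end{pf}

\begin{theorem}\label{th:general}
For any plant $G$ with a basis partition and a semilinear final set, and any choice of probe sets, the following are equivalent.
\begin{itemize}
\item[(a)] $G$ is nonblocking.
\item[(b)] From every probe one can reach, for some $j$, a marking $M_f\in\cF_j$ that enables a complete sequence $\tau$ with $C\varphi(\tau)\in\cD_j$.
\item[(c)] From every probe, for every $\ell\in\Nat$, some $\ell$-complete sequence leads to a final marking.
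\end{itemize}
\end{theorem}
\begin{pf}
(a)$\Rightarrow$(b) Apply Lemma~\ref{le:run} to the probe. By Lemma~\ref{le:dickson}, there are $j$ and $i<k$ with $M_i\in\cF_j$ and $M_k-M_i\in\cD_j$. Take $M_f=M_i$ and $\tau=\sigma_{i+1}\cdots\sigma_k$.

(b)$\Rightarrow$(c) Since $C\varphi(\tau)\geq\zero$, the sequence $\tau^\ell$ is enabled at $M_f$. It leads to $M_f+\ell\,C\varphi(\tau)\in\cF_j$.

(c)$\Rightarrow$(a) Let $M$ be a probe and $z\in Y(\zero)$. Some sequence $u_1\cdots u_\ell$ with firing vector $z$ is enabled at $\zero$. All $u_i$ are repetitive by Lemma~\ref{le:rep}(b). So every $\ell$-complete sequence contains $u_\ell\cdots u_1$ as a scattered subsequence. By (c) and Lemma~\ref{le:cancel}, $M+C_Iz$ is nonblocking. Lemma~\ref{le:probe} now applies.
\end{pf}

\begin{corollary}\label{co:noobl}
Suppose that all sets $O_j$ are empty, as is the case for bounded plants. Then $G$ is nonblocking if and only if every probe is nonblocking. Equivalently, every probe has a path in the probe-BRG to a node that is $j$-coreachable for some $j$.
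\end{corollary}
\begin{pf}
Probes are reachable, so the condition is necessary. If a probe reaches $M_f\in\cF_j$, then $\tau=\rho_j$ satisfies Theorem~\ref{th:general}(b) by \eqref{eq:ray}. The last statement follows from Propositions~\ref{pr:acyclic} and~\ref{pr:normal}.
\end{pf}

\subsection{Verifying Nonblockingness of Plants With a Finite BRG}

\begin{theorem}\label{th:main}
Let $G$ be a plant, bounded or not, with a semilinear final set and a basis partition whose BRG is finite. For any choice of probe sets, the probe-BRG is finite, and $G$ is nonblocking if and only if the probe-BRG is unobstructed.
\end{theorem}
\begin{pf}
Finiteness was shown in Proposition~\ref{pr:finite}.

(only if) Let $\cK$ be a terminal component and $M$ one of its nodes. Take a chain from $M$ as in Lemma~\ref{le:run}, and apply Proposition~\ref{pr:normal} to $\sigma_1\sigma_2\cdots$. The resulting path stays in $\cK$. Let $(M_{b,i},y_i)$ be the decomposition of $\sigma_1\cdots\sigma_i$, so that $M_i=M_{b,i}+C_Iy_i$.

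Since $\cK$ is finite, we can pass to an infinite subsequence on which $M_{b,i}$ is constant and $y_i$ is nondecreasing. Lemma~\ref{le:dickson} then gives $j$ and $i<k$ such that
\[
M_{b,i}=M_{b,k},\quad y_i\leq y_k,\quad M_i\in\cF_j,\quad M_k-M_i\in\cD_j.
\]
The node $M_{b,i}$ is $j$-coreachable, which proves (i).

The vector $z=y_k-y_i\geq\zero$ satisfies $C_Iz=M_k-M_i\in\cD_j$. By Definition~\ref{de:obl} it vanishes on $O_j$. Proposition~\ref{pr:normal} gives
\[
\varphi_I(\sigma_{i+1}\cdots\sigma_k)=z+\textstyle\sum e,
\]
where the sum is over the labels $(t,e)$ of the corresponding part of the path. The left side is positive on $T_R$. So for each $u\in O_j$ one of these labels has $e(u)>0$, which proves (ii).

(if) We verify Theorem~\ref{th:general}(c). Every probe has a path to a terminal component $\cK$. Let $j$ be as in Definition~\ref{de:unob}, and extend the path to a $j$-coreachable node $M$ of $\cK$. Choose $\sigma\in T_I^*$ with $M[\sigma\rangle M_f\in\cF_j$.

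Take a closed walk from $M$ through all arcs of $\cK$; it is empty if $\cK$ has no arc. It is realized by a sequence $\gamma$ with $M[\gamma\rangle M$. By (ii), $\gamma$ contains every transition of $O_j$. By \eqref{eq:ray}, $\gamma\rho_j$ is therefore complete. Since $\rho_j$ is enabled everywhere and $C_Ir_j\geq\zero$, monotonicity gives
\[
M\,[(\gamma\rho_j)^\ell\sigma\rangle\,(M_f+\ell\,C_Ir_j)
\]
for every $\ell$. This sequence is $\ell$-complete, and it ends in $\cF_j+\cD_j\subseteq\cF_j$.
\end{pf}

Verification thus has three steps:
\begin{enumerate}
\item Build the BRG and choose the probes.
\item Close the set of nodes under basis arcs.
\item Test \eqref{eq:ilp} and inspect the labels, in the terminal components only.
\end{enumerate}

\begin{example}
In Example~\ref{ex:alpha} we have $T_R=\{u\}$ and $T_C=\emptyset$. With the probe sets $\{\zero\}$, the probe-BRG is the BRG. Here $\cD_1=\{0\}$ and $O_1=\{u\}$. The only terminal component is the node $1$ with its loop $(t,\alpha-1)$. Condition (ii) holds exactly when $\alpha=2$.\hfill$\square$
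\end{example}

\subsection{Complexity of the Verification Problem}

All integers in the input are written in binary.

\begin{theorem}\label{th:pspace}
(a) Given a plant with a semilinear final set, a basis partition, and an integer $\beta$ that bounds all entries of all basis markings, nonblockingness can be decided in polynomial space. In particular, this holds when a finite BRG is part of the input.

(b) The problem is PSPACE-hard even for $2$-bounded plants with unit arc weights, a single GMEC, one basis marking and one probe.
\end{theorem}
\begin{pf}
(a) Take $T_N=\emptyset$ and the probe sets \eqref{eq:canonical}. By Lemma~\ref{le:rep}(b), the entries of their vectors are at most
\[
\kappa=W\beta(1+W)^{n_I}\|h\|_1.
\]
By Proposition~\ref{pr:finite}, all nodes of the probe-BRG lie in $\mathcal{S}_\kappa$, so their entries are at most $\beta+W\kappa\|h\|_1$. By Lemma~\ref{le:trunc}, all labels satisfy $e\leq Wh$. Since $\|h\|_1\leq(1+mW)^{n_I}$, the nodes, labels and probe vectors all have polynomially many bits.

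Membership of $e$ in $Y_{\min}(M,t)$ can be tested in polynomial space by running through the vectors below $e$. By Savitch's theorem \cite{Savitch}, accessibility along basis arcs within the above bounds is decidable in polynomial space. By enumeration, so are the properties of being a basis marking, a probe, a node, and a node or arc of the terminal component of a given node. Feasibility of \eqref{eq:ilp} is in NP \cite{Papa}, and the sets $O_j$ are computable in polynomial time. Hence Definition~\ref{de:unob} can be checked in polynomial space, and Theorem~\ref{th:main} applies.

(b) It is PSPACE-hard to decide whether a given place $g$ of a $1$-safe net $N'$ with unit arc weights can become marked \cite{Esparza}. Let $N'$ have places $P'$ and transitions $T'$. We view its markings as subsets of $P'$, and $S_0$ denotes the initial one.

\emph{Construction.} Put $V=P'\cup T'$. The plant has three places $a,\bar a,\hat a$ for each $a\in V$, and one further place $c$. Initially $c$ and all places $a$ and $\bar a$ hold one token, and the places $\hat a$ are empty. We identify a set $X\subseteq V$ with the sum of its places, and define $\bar X$ and $\hat X$ accordingly. The implicit transitions are
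\[
u_a:a\to\bar a+\hat a\quad(a\in V),\qquad u_0:c+\bar V\to\zero.
\]
They induce an acyclic sub-net. For pairwise disjoint $V_1,V_2,V_3\subseteq V$, let $t[V_1,V_2,V_3]$ denote the transition
\[
V_1+\bar V_2+\bar V_3+\hat V_3\to V_1+\bar V_2+V_3.
\]
The explicit transitions are the following, where $s$ ranges over $T'$ and $\pre{s}$, $s^\bullet$ refer to $N'$:
\begin{align*}
\mathit{start}&=t[\emptyset,\ V\setminus S_0,\ S_0],\\
\mathit{begin}_s&=t[\pre{s},\ T'\setminus\{s\},\ \{s\}],\\
\mathit{end}_s&=t[\{s\},\ \pre{s}\setminus s^\bullet,\ s^\bullet\setminus\pre{s}].
\end{align*}
The final set is given by the GMEC $-M(g)\leq-1$.

\emph{The BRG.} At $M_0$, the only minimal explanation vector of $t[V_1,V_2,V_3]$ fires $u_a$ once for each $a\in V_3$. The corresponding arc returns to $M_0$. Hence $\MB=\{M_0\}$. Moreover, $Y(M_0)=\{0,1\}^{n_I}$. So the plant is $2$-bounded, and the all-ones vector alone is a probe set.

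For $X\subseteq V$, let $M_X$ be the marking with one token in $a$ for $a\in X$, one token in each of $\bar a$ and $\hat a$ for $a\notin X$, and no other token. The probe is $M_\emptyset$. At $M_X$ there are two kinds of moves:
\begin{itemize}
\item $u_a$ deletes an element $a$ from $X$;
\item $t[V_1,V_2,V_3]$ adds $V_3$ to $X$, provided that $V_1\subseteq X$ and $X\cap(V_2\cup V_3)=\emptyset$.
\end{itemize}
By Corollary~\ref{co:noobl}, the plant is nonblocking if and only if these moves lead from $\emptyset$ to a set containing $g$. We show that this happens exactly when $N'$ can mark $g$.

\emph{From $N'$ to the plant.} The move $\mathit{start}$ produces $S_0$. A step $S[s\rangle S'$ of $N'$ is reproduced by firing $\mathit{begin}_s$, deleting the elements of $\pre{s}\setminus s^\bullet$, firing $\mathit{end}_s$, and deleting $s$. The move $\mathit{end}_s$ is enabled because safeness gives $S\cap(s^\bullet\setminus\pre{s})=\emptyset$.

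\emph{From the plant to $N'$.} We claim that every set $X$ obtained from $\emptyset$ has one of two forms:
\begin{enumerate}
\item $X\subseteq S$ for a reachable marking $S$ of $N'$;
\item $X\cap T'=\{s\}$, and $X\cap P'$ is contained in $S$ or in $S'$, where $S$ is reachable in $N'$ and $S[s\rangle S'$.
\end{enumerate}
The claim holds for $\emptyset$ and is preserved by deletions. The move $\mathit{start}$ applies only to $\emptyset$ and gives $S_0$. The move $\mathit{begin}_s$ applies only in the first form. There $\pre{s}\subseteq X\subseteq S$, so $S$ enables $s$, and the result has the second form. The move $\mathit{end}_s$ applies only in the second form, with the same $s$. There $X$ avoids $\pre{s}\setminus s^\bullet$, so $X\cap P'\subseteq S'$ in both cases, and the added places also belong to $S'$. This proves the claim. Hence $g\in X$ implies that $N'$ can mark $g$.

The construction takes polynomial time, which completes the proof.
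\end{pf}

\section{Case Studies}

\subsection{An Unbounded Plant}

Consider a machine with an input buffer $b$, a working state $p$ and a failed state $f$. The implicit transitions are an arrival $u_1:\zero\to b$ and a failure $u_2:p\to f$. The explicit transition is a service $t_1:b+p\to p$. Let $M_0=p$, and let the final markings be those with an empty buffer. With $T_N=\emptyset$ we have $T_R=O_1=\{u_1\}$ and $T_C=\{u_2\}$.

The BRG is the single node $p$ with the loop $(t_1,u_1)$, and it satisfies (i) and (ii). The marking $f$ serves as the only probe. It is final and not dead. However, no basis arc leaves it, so it forms a terminal component that violates (ii). The plant is blocking, as the marking $f+b$ confirms. Neither the labels of the BRG nor the nonblockingness of the probe would reveal this on its own.

Adding an explicit repair $t_2:f\to p$ creates an arc from $f$ to $p$. Then $\{p\}$ is the only terminal component, and the plant is nonblocking.

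\subsection{A Family of Bounded Plants}

For $K\geq1$, take places $p,s_1,s_2,q$, the initial marking $M_0=2Kp+Ks_1+Ks_2$, the final constraint $M(q)\leq0$, and the transitions
\begin{gather*}
u_i:p+s_i\to q\quad(i=1,2),\\
t_1:Kp\to Kp,\qquad t_2:2Kq\to M_0.
\end{gather*}
There are $(K+1)^2$ reachable markings. They are obtained from $M_0$ by firing each $u_i$ between $0$ and $K$ times.

\emph{Probe-BRG.} With $T_I=\{u_1,u_2\}$, the only basis marking is $M_0$, and $\{(K,K)\}$ is a probe set. The probe $2Kq$ has one basis arc, which leads to $M_0$. The probe-BRG has two nodes and is unobstructed.

\emph{Minimax-BRG.} For the same partition, $Y_{\max}(M_0,t_1)$ consists of the vectors $(a,K-a)$ with $0\leq a\leq K$. They lead to $K+1$ distinct nodes. In every other basis partition some $u_i$ is explicit, and its firings alone give $K+1$ nodes.

\emph{CI-BRG.} The transitions $u_1$ and $u_2$ are in conflict, so both must be explicit. Every reachable marking is then a node.

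\begin{center}
\begin{tabular}{l|c}
Graph & Number of nodes\\\hline
Reachability graph & $(K+1)^2$\\
Any CI-BRG & $(K+1)^2$\\
Any minimax-BRG & at least $K+1$\\
Probe-BRG & $2$
\end{tabular}
\end{center}

The plant is described by $O(\log K)$ bits, so both gaps are exponential in its size.

\section{Discussions}

The two earlier criteria correspond to the two extreme choices of probes. The maximal implicit firing vectors used in part (a) below come from \cite{Minimax}, where they serve to find dead markings.

\begin{proposition}
(a) Let $G$ be bounded, and let $\Pi(M_b)$ be the set of maximal elements of $Y(M_b)$. Then every node of the probe-BRG is a probe or a node of the minimax-BRG.

(b) Let $\MF$ be given by $w^TM\leq k$. Suppose that every $u\in T_I$ satisfies $w^TC(\cdot,u)\leq0$ and shares no input place with another transition. Then $O_1=\emptyset$, and the probes can be taken to be the basis markings, so that the probe-BRG is the BRG.
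\end{proposition}
\begin{pf}
(a) As $T_R=\emptyset$, the set $Y(M_b)$ is finite, and its maximal elements form a probe set. A probe $M=M_b+C_Iy$ has $Y(M)=\{\zero\}$. If a basis arc $(t,\zero)$ leaves $M$, then $y\in Y_{\max}(M_b,t)$. So this arc ends at a node of the minimax-BRG. The nodes of that graph include $M_0$ and are closed under basis arcs.

(b) All implicit transitions are neutral. With $T_N=T_I$ we have $T_C=\emptyset$, so $\{\zero\}$ is a probe set. Since $C_Iz^*\geq\zero$ and $w^TC_Iz^*\leq0$, there is no obligation.
\end{pf}

In case (a), the probes are among the markings examined by the deadlock test of \cite[Algorithm 2]{Minimax}. The probe-BRG therefore needs no marking beyond those of the full minimax method. The sufficiency part of \cite[Theorem 2]{Minimax} also follows. Under its conditions, a probe is either dead, and hence final, or has an arc to a nonblocking node. Corollary~\ref{co:noobl} then applies. In case (b), Corollary~\ref{co:noobl} is the criterion of \cite[Theorem 1]{CI}, now without the boundedness assumption.

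For a CI-BRG, one integer program per basis marking and a graph search decide nonblockingness. Theorem~\ref{th:pspace}(b) explains why this does not carry over to arbitrary partitions. Unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$, no algorithm decides nonblockingness in time polynomial in the plant and its BRG, even with an oracle for integer programming.

With $T_N=\emptyset$, the probe-BRG does not depend on the final set. If the BRG is finite, one graph therefore decides several properties:
\begin{itemize}
\item For $\MF=\{M\mid M\geq Pre(\cdot,t)\}$ there is no obligation. So $t$ is live if and only if every terminal component has a node whose implicit reach contains a marking that enables $t$.
\item For $\MF=\{M_0\}$, Theorem~\ref{th:main} decides reversibility. The obligations are the repetitive transitions that occur in no $z\in\Nat^{n_I}$ with $C_Iz=\zero$.
\end{itemize}

Two limitations should be noted. The bound of Theorem~\ref{th:pspace}(a) is polynomial in the plant and in $\log\beta$, and $\beta$ can be enormous. It thus does not conflict with the general lower bound of \cite{JL}. Also, when the BRG is infinite, Theorem~\ref{th:general} remains valid, but we do not derive a decision procedure from it.

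\section{Conclusions and Future Work}

For semilinear final sets, nonblockingness can be verified on a finite graph of markings whenever the BRG is finite, whether or not the plant is bounded. Critical implicit transitions need to be anticipated only once, at the basis markings. Repetitive ones are accounted for by the directions of the final set and the labels of the terminal components. Given the finite BRG, the problem is PSPACE-complete. It remains to find a comparable graph criterion for useful classes with an infinite BRG, such as production lines with unlimited intermediate buffers, and to evaluate the probe-BRG on benchmarks.

\end{document}
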